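\documentclass[a4paper,11pt]{article}

\usepackage{amsmath,amsthm,amssymb}
\usepackage[round]{natbib}
\usepackage{geometry}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{exam}{Example}
\newtheorem{rem}{Remark}
\numberwithin{equation}{section}

\newcommand{\bs}{\boldsymbol}
\newcommand{\bA}{\bs{A}}
\newcommand{\bG}{\bs{G}}
\newcommand{\bI}{\bs{I}}
\newcommand{\bK}{\bs{K}}
\newcommand{\bM}{\bs{M}}
\newcommand{\bR}{\bs{R}}
\newcommand{\bU}{\bs{U}}
\newcommand{\bW}{\bs{W}}
\newcommand{\bX}{\bs{X}}
\newcommand{\bZ}{\bs{Z}}
\newcommand{\bb}{\bs{b}}
\newcommand{\bc}{\bs{c}}
\newcommand{\be}{\bs{e}}
\newcommand{\bu}{\bs{u}}
\newcommand{\by}{\bs{y}}
\newcommand{\zero}{\bs{0}}
\newcommand{\bOm}{\bs{\Omega}}
\newcommand{\bGa}{\bs{\Gamma}}
\newcommand{\bDe}{\bs{\Delta}}
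\newcommand{\bXi}{\bs{\Xi}}
\newcommand{\bPh}{\bs{\Phi}}
\newcommand{\bSi}{\bs{\Sigma}}
\newcommand{\bbe}{\bs{\beta}}
\newcommand{\hb}{\hat{\bs{\beta}}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\MC}{\mathcal{C}}

\title{\textbf{Short proofs of the equality conditions for general ridge
estimators and their residual sums of squares}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Mukasa and Tsukuda determined when two general ridge estimators agree for
every observation, and when their residual sums of squares do.
We give short, self-contained proofs of all three of their main theorems,
with arbitrary positive semidefinite ridge matrices.
The column space type condition follows from one cancellation, which proves
necessity and sufficiency together and does not need the design matrix to have
full rank.
The other two theorems follow by comparing coefficients after one change of
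coordinates in the sample space.

\medskip\noindent
\textbf{Keywords}: General linear model, Orthogonal decomposition,
Residual sum of squares, Ridge estimator

\noindent
\textbf{Mathematics Subject Classification}: 62J05, 62J07
\end{abstract}

\section{Introduction}\label{sec:1}

All matrices in this paper are real.
We write $\mathcal{S}^+(m)$ for the symmetric positive definite matrices of
order $m$, $\mathcal{S}^N(m)$ for the symmetric positive semidefinite ones,
$\bI_m$ for the identity, and $\MC(\cdot)$ for a column space.

We work in the general linear model
\[
\by=\bX\bbe+\bs{\varepsilon},\quad \E[\bs{\varepsilon}]=\zero,\quad
\mathrm{Cov}(\bs{\varepsilon})=\sigma^2\bOm .
\]
Here the $n\times k$ matrix $\bX$ of rank $k<n$ and the matrix
$\bOm\in\mathcal{S}^+(n)$ are given, while $\bbe\in\mathbb{R}^k$ and
$\sigma^2>0$ are parameters.
Let the columns of $\bZ$ be a basis of $\MC(\bX)^\perp$.
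A pair $\bPh\in\mathcal{S}^+(n)$, $\bK\in\mathcal{S}^N(k)$ determines a general
ridge estimator \citep{HK70,R76} and its residual sum of squares:
\begin{align*}
\hb(\bPh,\bK)&=(\bX^\top\bPh^{-1}\bX+\bK)^{-1}\bX^\top\bPh^{-1}\by,\\
RSS(\bPh,\bK)&=\bigl(\by-\bX\hb(\bPh,\bK)\bigr)^\top\bPh^{-1}
\bigl(\by-\bX\hb(\bPh,\bK)\bigr).
\end{align*}

Fix $\bK_1,\bK_2\in\mathcal{S}^N(k)$. The first question is when
\begin{equation}\label{EST}
\hb(\bOm,\bK_1)=\hb(\bI_n,\bK_2)\quad\text{for all }\by\in\mathbb{R}^n .
\end{equation}
The case $\bK_1=\bK_2=\zero$ has a long history, surveyed by \citet{PS89}.
In that case the answer of \citet{R67} is
\begin{equation}\label{RAO}
\bOm=\bX\bGa\bX^\top+\bZ\bDe\bZ^\top
\quad\text{for some }\bGa\in\mathcal{S}^+(k),\ \bDe\in\mathcal{S}^+(n-k),
\end{equation}
and the answer of \citet{K68} is $\MC(\bOm\bX)=\MC(\bX)$.
For general $\bK_1$ and $\bK_2$, \citet[Theorem~1]{TK20} showed that
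\eqref{EST} amounts to \eqref{RAO} with $\bX^\top\bX\bGa\bK_1=\bK_2$.
From this, \citet{MT25} obtained two further characterizations.
Their Theorem~3.1 extends Kruskal's condition, and their Theorem~3.5 combines
\eqref{RAO} with equality of the biases.
(We follow the numbering of their arXiv version.)
Both proofs rest on the theorem of Tsukuda and Kurata, and through it on an
explicit formula for the inverse of \eqref{RAO}.
Section~\ref{sec:3} proves both characterizations without these tools.

The second question is when
\begin{equation}\label{RSS}
RSS(\bOm,\bK_1)=RSS(\bI_n,\bK_2)\quad\text{for all }\by\in\mathbb{R}^n .
\end{equation}
\citet{K80} answered it for $\bK_1=\bK_2=\zero$, and \citet{TK20} under the
additional requirement \eqref{EST}.
The full answer is Theorem~4.1 of \citet{MT25}.
Its proof starts from the four blocks of $\bOm^{-1}$, expands three blocks of the
matrix of the difference of the quadratic forms, and reduces them by long chains
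of matrix identities.
In Section~\ref{sec:4} the same conditions are read off from a single equation,
written in coordinates that are introduced in Section~\ref{sec:2}.

Among later studies, \citet{M25} considers both questions for Bayes linear
estimators, and answers the first by a short direct calculation.
That class contains the general ridge estimators with positive definite $\bK$,
but not those with singular $\bK$, which the theorems above include.
\citet{M26} starts from the Kruskal type condition of \citet{MT25} with
$\bK_1=\bK_2$ and turns it into a commutativity condition.

\section{Preliminaries}\label{sec:2}

This section sets up the coordinates used for Theorems~\ref{thm:bias}
and~\ref{thm:rss}.
Put $\bPh_1=\bOm$ and $\bPh_2=\bI_n$, and for $i=1,2$ define
\[
\bA_i=\bX^\top\bPh_i^{-1}\bX,\qquad
\bR_i=(\bA_i+\bK_i)^{-1}\bK_i,\qquad
\bM_i=\bR_i^\top\bA_i\bR_i .
\]
As $\bU=(\bX\ \ \bZ)$ is invertible, there is exactly one way to write
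\begin{equation}\label{REP}
\bOm=\bU\bSi\bU^\top,\qquad
\bSi=\begin{pmatrix}\bGa&\bXi\\ \bXi^\top&\bDe\end{pmatrix}\in\mathcal{S}^+(n),
\end{equation}
with $\bGa$ of order $k$. This is the parametrization of \citet{K98}.
By uniqueness, \eqref{RAO} means $\bXi=\zero$.

Set $\bW=\bX\bXi+\bZ\bDe$. Because $\bU$ and $\bDe$ are invertible,
\begin{equation}\label{COORD}
\by=\bX\bb+\bW\bc=\bX(\bb+\bXi\bc)+\bZ\bDe\bc
\end{equation}
is a bijection between the pairs
$(\bb,\bc)\in\mathbb{R}^k\times\mathbb{R}^{n-k}$ and the vectors
$\by\in\mathbb{R}^n$.

\begin{lem}\label{lem}
In the coordinates \eqref{COORD},
\begin{align*}
\hb(\bOm,\bK_1)&=(\bI_k-\bR_1)\bb,\\
\hb(\bI_n,\bK_2)&=(\bI_k-\bR_2)(\bb+\bXi\bc),\\
RSS(\bOm,\bK_1)&=\bb^\top\bM_1\bb+\bc^\top\bDe\bc,\\
RSS(\bI_n,\bK_2)&=(\bb+\bXi\bc)^\top\bM_2(\bb+\bXi\bc)
 +\bc^\top\bDe\bZ^\top\bZ\bDe\bc .
\end{align*}
\end{lem}

\begin{proof}
If $\by=\bX\bu+\be$ with $\bX^\top\bPh_i^{-1}\be=\zero$, then
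$\hb(\bPh_i,\bK_i)=(\bA_i+\bK_i)^{-1}\bA_i\bu=(\bI_k-\bR_i)\bu$.
The residual is $\bX\bR_i\bu+\be$, and its two terms are
$\bPh_i^{-1}$-orthogonal, so
\[
RSS(\bPh_i,\bK_i)=\bu^\top\bM_i\bu+\be^\top\bPh_i^{-1}\be .
\]
For $i=2$, take $\bu=\bb+\bXi\bc$ and $\be=\bZ\bDe\bc$.
For $i=1$, take $\bu=\bb$ and $\be=\bW\bc$.
Indeed, \eqref{REP} gives $\bOm\bZ=\bW\bZ^\top\bZ$, that is,
$\bOm^{-1}\bW=\bZ(\bZ^\top\bZ)^{-1}$, whence $\bX^\top\bOm^{-1}\bW=\zero$ and
$\bW^\top\bOm^{-1}\bW=\bDe$.
\end{proof}

\begin{rem}
Both ingredients of the lemma are classical.
The first sum in \eqref{COORD} is the decomposition
$\mathbb{R}^n=\MC(\bX)\oplus\MC(\bOm\bZ)$ behind best linear unbiased
estimation; see \citet{R74}.
The splitting of a residual sum of squares into its least squares value and a
quadratic excess is used for ridge regression by \citet{HK70}.
Our simplification consists in comparing the two procedures in the basis
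$(\bX\ \ \bW)$, where the earlier proofs use $(\bX\ \ \bZ)$.
\end{rem}

\begin{rem}\label{rem:A}
\citet{MT25} state their results with the matrix
$\bA=(\bGa-\bXi\bDe^{-1}\bXi^\top)^{-1}$, which is our $\bA_1$.
To check this, let $(\bA_1\ \ \bs{B})$ be the first block row of
$\bSi^{-1}=\bU^\top\bOm^{-1}\bU$, and eliminate $\bs{B}$ from
$\bA_1\bGa+\bs{B}\bXi^\top=\bI_k$ and $\bA_1\bXi+\bs{B}\bDe=\zero$.
We need this fact only to match their notation.
\end{rem}

\section{Equality between the estimators}\label{sec:3}

We begin with the extension of Kruskal's condition.
From Section~\ref{sec:2} it uses only the abbreviations
$\bA_1=\bX^\top\bOm^{-1}\bX$ and $\bA_2=\bX^\top\bX$.

\begin{thm}[{\citealp[Theorem~3.1]{MT25}}]\label{thm:G}
Let $\bK_1,\bK_2\in\mathcal{S}^N(k)$.
Then \eqref{EST} is equivalent to the existence of a $k\times k$ matrix $\bG$
with
\begin{equation}\label{GCOND}
\bX=\bOm\bX\bG\quad\text{and}\quad\bK_1=\bK_2\bG .
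\end{equation}
\end{thm}

\begin{proof}
After transposition, \eqref{EST} reads
$\bOm^{-1}\bX=\bX(\bA_2+\bK_2)^{-1}(\bA_1+\bK_1)$.
This says exactly that some $\bG$ satisfies
\[
\bOm^{-1}\bX=\bX\bG\quad\text{and}\quad\bA_1+\bK_1=\bA_2\bG+\bK_2\bG .
\]
The first equation, multiplied by $\bX^\top$, gives $\bA_1=\bA_2\bG$, so in its
presence the second is equivalent to $\bK_1=\bK_2\bG$.
\end{proof}

\begin{rem}
The opening identity is also the starting point of \citet{TK20}, and the
relation $\bA_1=\bA_2\bG$ occurs in the sufficiency half of the proof in
\citet{MT25}.
What we add is that this step is reversible once $\bG$ is taken to be
$(\bA_2+\bK_2)^{-1}(\bA_1+\bK_1)$.
Necessity then needs no argument of its own.
\end{rem}

\begin{rem}\label{rem:rank}
The rank of $\bX$ enters this proof only through the invertibility of
$\bA_1+\bK_1$ and $\bA_2+\bK_2$.
Theorem~\ref{thm:G} therefore holds for $\bX$ of any size and rank, whenever
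these two matrices are invertible.
This includes $k>n$ with positive definite $\bK_1$ and $\bK_2$.
\end{rem}

We turn to the characterization by biases.

\begin{thm}[{\citealp[Theorem~3.5]{MT25}}]\label{thm:bias}
Let $\bK_1,\bK_2\in\mathcal{S}^N(k)$.
Then \eqref{EST} is equivalent to \eqref{RAO} together with
\begin{equation}\label{BIAS}
\E[\hb(\bOm,\bK_1)]=\E[\hb(\bI_n,\bK_2)]
\quad\text{for all }\bbe\in\mathbb{R}^k .
\end{equation}
\end{thm}

\begin{proof}
Comparing the coefficients of $\bb$ and $\bc$ in Lemma~\ref{lem}, we see that
\eqref{EST} is equivalent to $\bR_1=\bR_2$ and $(\bI_k-\bR_2)\bXi=\zero$.
The former is \eqref{BIAS}, as the two expectations are $(\bI_k-\bR_i)\bbe$.
The latter is $\bXi=\zero$, that is, \eqref{RAO}, as
$\bI_k-\bR_2=(\bA_2+\bK_2)^{-1}\bA_2$ is invertible.
\end{proof}

\begin{rem}
As in Theorem~3.4 of \citet{MT25}, the identity
$(\bI_k-\bR_i)^{-1}=\bI_k+\bA_i^{-1}\bK_i$ turns $\bR_1=\bR_2$ into
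$\bX^\top\bX\bA_1^{-1}\bK_1=\bK_2$.
When $\bXi=\zero$ we have $\bA_1^{-1}=\bGa$.
Thus Theorem~1 of \citet{TK20} now comes out as a consequence.
\end{rem}

\section{Equality between the residual sums of squares}\label{sec:4}

The last two formulas of Lemma~\ref{lem} answer the second question.
Written out in full,
$\bM_i=\bK_i(\bA_i+\bK_i)^{-1}\bA_i(\bA_i+\bK_i)^{-1}\bK_i$.
By Remark~\ref{rem:A}, the three conditions below are therefore precisely those
of Mukasa and Tsukuda.

\begin{thm}[{\citealp[Theorem~4.1]{MT25}}]\label{thm:rss}
Let $\bK_1,\bK_2\in\mathcal{S}^N(k)$, and let $\bXi$ and $\bDe$ be as in
\eqref{REP}.
Then \eqref{RSS} is equivalent to the system
\begin{gather}
\bM_1=\bM_2,\label{C1}\\
\bK_2(\bX^\top\bX+\bK_2)^{-1}\bK_2\bXi=\zero,\label{C2}\\
\bDe=(\bZ^\top\bZ)^{-1}.\label{C3}
\end{gather}
\end{thm}

\begin{proof}
By Lemma~\ref{lem}, the difference $RSS(\bI_n,\bK_2)-RSS(\bOm,\bK_1)$ equals
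\[
\bb^\top(\bM_2-\bM_1)\bb+2\bb^\top\bM_2\bXi\bc
+\bc^\top(\bXi^\top\bM_2\bXi+\bDe\bZ^\top\bZ\bDe-\bDe)\bc .
\]
The three terms have different degrees in $\bb$, and the matrices in
parentheses are symmetric.
Hence the difference vanishes identically if and only if
\[
\bM_1=\bM_2,\qquad \bM_2\bXi=\zero,\qquad \bDe\bZ^\top\bZ\bDe=\bDe .
\]
The first equation is \eqref{C1}, and the third is \eqref{C3} because $\bDe$ is
invertible.
The second is \eqref{C2}: both $\bM_2$ and $\bK_2(\bX^\top\bX+\bK_2)^{-1}\bK_2$
have the form $\bK_2^\top\bs{P}\bK_2$ with $\bs{P}$ positive definite, so both
have the same null space as $\bK_2$.
\end{proof}

\begin{rem}\label{rem:KXi}
The last step shows that \eqref{C2} can be shortened to $\bK_2\bXi=\zero$.
\end{rem}

\begin{rem}
For $\bK_1=\bK_2=\zero$ only \eqref{C3} remains.
This is the criterion of \citet{K80}, in the form given in Proposition~2.2 of
\citet{MT25}.
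\end{rem}

\section{Examples}\label{sec:5}

Two examples with $n=3$ and $k=2$ illustrate the singular cases covered by the
proofs.

\begin{exam}[a design of deficient rank, for Remark~\ref{rem:rank}]
Take
\[
\bX=\begin{pmatrix}1&1\\0&0\\0&0\end{pmatrix},\quad
\bOm=\begin{pmatrix}1/2&0&0\\0&1&0\\0&0&1\end{pmatrix},\quad
\bK_1=\frac12\begin{pmatrix}3&1\\1&3\end{pmatrix},\quad
\bK_2=\bI_2 .
\]
The matrix $\bG=\bK_1$ satisfies \eqref{GCOND}, and both estimators equal
$(y_1/3,\ y_1/3)^\top$.
\end{exam}

\begin{exam}[a singular ridge matrix, for Theorems~\ref{thm:bias}
and~\ref{thm:rss}]
Take
\[
\bX=\begin{pmatrix}1&0\\0&1\\0&0\end{pmatrix},\quad
\bZ=\begin{pmatrix}0\\0\\1\end{pmatrix},\quad
\bOm=\begin{pmatrix}1&0&0\\0&2&1\\0&1&1\end{pmatrix},\quad
\bK_1=\bK_2=\begin{pmatrix}1&0\\0&0\end{pmatrix}.
\]
Here $\bA_1=\bA_2=\bI_2$, $\bXi=(0,1)^\top$ and $\bDe=1$, and the coordinates
\eqref{COORD} are $\bb=(y_1,\ y_2-y_3)^\top$ and $\bc=y_3$.
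Conditions \eqref{C1}--\eqref{C3} hold, and both residual sums of squares equal
$y_1^2/4+y_3^2$.
The biases agree as well.
However, $\bXi\neq\zero$, and the estimators differ:
\[
\hb(\bOm,\bK_1)=(y_1/2,\ y_2-y_3)^\top,\qquad
\hb(\bI_3,\bK_2)=(y_1/2,\ y_2)^\top .
\]
In particular, the factor $\bK_2$ in Remark~\ref{rem:KXi} cannot be dropped.
\end{exam}

\section{Concluding remarks}\label{sec:6}

The three main theorems of \citet{MT25} reduce to one cancellation and one
change of coordinates, and none of them needs an earlier equality theorem.
Those authors also asked about singular $\bOm$ and about $\bX$ of deficient
rank.
Remark~\ref{rem:rank} covers the latter for the equality \eqref{EST}, as long as
the estimators can be defined without generalized inverses.
We have not treated singular $\bOm$, or \eqref{RSS} for $\bX$ of deficient rank.

\end{document}
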